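# NOISE THRESHOLDS OF ALGEBRAIC MLSVD COMPLETION ON BANDED FIBER PATTERNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic algorithm of Sørensen, Hendrikx and De Lathauwer completes a tensor of low multilinear rank from fibers in one mode by combining the column spaces of fully observed submatrices. We ask whether it stays within a constant factor of the best attainable accuracy, as the truncated multilinear singular value decomposition (MLSVD) of a complete tensor does. The answer is no. Consider a chain of $L$ blocks of fixed size whose overlap exceeds the rank, with uniformly well-conditioned factor blocks and Gaussian noise of level $\sigma$, decaying at least as a power of $L$. Consistent completion is possible if $\sigma\ll L^{-1/2}$. The algorithm finds the correct subspace if $\sigma\ll L^{-1}$, but for every such tensor it returns an asymptotically orthogonal subspace if $\sigma\gg L^{-3/4}$. The cause is Anderson localization. The same failure occurs on grids of side $L$ and dimension $d=2,3$ if $\sigma\gg L^{d/4-1}$. For chains with orthonormal factor blocks and distinct singular values, we determine the transition. The weaker singular vectors are lost one at a time, at explicit sharp thresholds of order $1/L$. The strongest is lost at order $L^{-3/4}$, with a limit law given by the white-noise Schrödinger operator.

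**Key words.** tensor, multilinear singular value decomposition, completion, noise threshold, Anderson localization.

## 1. Introduction

The truncated MLSVD of a third-order tensor has an error within a factor $\sqrt3$ of the best approximation of the same multilinear rank; see, e.g., [17]. This is a main reason for its use as an initialization. Sørensen, Hendrikx and De Lathauwer [15] constructed a counterpart for tensors of which only some mode-3 fibers are known. They estimate a factor matrix as the subspace that agrees best, in the least squares sense, with the column spaces of a set of fully observed submatrices. This step extends a method of Jacobs [10] and is also used for tensor trains [14].

The theory in [15] concerns exact data. In a noisy experiment with a chain of nine overlapping blocks, the algorithm is about half a digit less accurate than optimization. We ask what happens when that chain is made longer. Does the loss remain bounded, and how much noise does the algorithm tolerate?

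The closest earlier analysis is that of Srivastava and Pimentel-Alarcón [16]. They give an upper bound on the subspace error for minimal patterns, in which the noisy constraints can still be satisfied exactly. The effects found here arise from redundant constraints. Error bounds are also known for methods that align the blocks one after another [3, 18]. We know of no earlier lower bound or threshold for the least squares subspace estimate.

Our results hold for real data, Gaussian noise that is polynomially small in $L$, a fixed overlap larger than the rank, and uniformly well-conditioned factor blocks.

- On a chain, all canonical angles between the true and the estimated subspace tend to $\pi/2$ if $\sigma L^{3/4}\to\infty$. No deterministic local bias correction of order $\sigma^2$ prevents this. Analogous statements hold on two- and three-dimensional grids (Theorem 3.1).
- On a chain, the subspace estimate is consistent if $\sigma L\to0$ (Theorem 4.1). For orthonormal factor blocks we analyze the range in between and show that both exponents, $1$ and $3/4$, are sharp (Theorem 4.2 and Corollary 4.3).
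- As a benchmark, sequential alignment on a chain has the optimal relative error $\sigma\sqrt L$ whenever this quantity tends to zero (Theorem 5.1).

Thus, for $L^{-3/4}\ll\sigma\ll L^{-1/2}$, the tensor can be recovered with vanishing relative error, while the algorithm of [15] does asymptotically no better than the zero tensor.

The exponent $3/4$ has an informal explanation. The mismatch between neighboring blocks acts as a random potential of size $\sigma^2$, whose average over $n$ blocks fluctuates by $\sigma^2n^{-1/2}$. Confining a vector to these blocks costs $n^{-2}$. Confinement therefore pays when $n\gg\sigma^{-4/3}$. This is the known band-edge scaling [6] of Anderson localization [1].

Several ideas are borrowed. Section 3 uses a change of measure in the manner of Chatterjee [4] and the IMS localization formula [5]. Section 4 uses the variational approach to random operator limits of Ramírez, Rider and Virág [13]; see [2] for matrix potentials. The limiting operator goes back to [7, 8]. Second-order bias of algebraic fits is studied in [11], and the replacement of a desired eigenvector by a harmonic of another is familiar in manifold learning [9].

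Section 2 defines the model. Section 3 proves the failure result, section 4 describes the transition, and section 5 gives the benchmark.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or of a sequence of vectors. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\dagger$ denotes the pseudoinverse. Limits are for $L\to\infty$, and "with high probability" means with probability tending to one. Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ do not depend on $L$. The symbol $O_P$ denotes boundedness in probability. Throughout, $\eta=\log L$.

## 2. Algebraic completion on a banded pattern

### 2.1. Problem definition

Let
$$\mathcal X=\mathcal G\cdot_1A\cdot_2B\cdot_3C .$$
The real core $\mathcal G$ is fixed and has size and multilinear rank $(R_1,R_2,R_3)$. The matrix $C\in\mathbb R^{K\times R_3}$ is fixed and has orthonormal columns. We study the second mode and write $R=R_2$.

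Fix $d\in\{1,2,3\}$ and an integer $m$ with $m\ge R_1$ and $m>R$. In each of the first two modes, the indices are split into groups of size $m$, labeled by $g\in\{0,\dots,L\}^d$. The corresponding row blocks $A_g,B_g$ are deterministic, and for a fixed $\kappa$,
$$\text{all singular values of all }A_g\text{ and }B_g\text{ lie in }[\kappa^{-1},\kappa].\tag{2.1}$$

A fiber is observed if its two groups are equal or are neighbors in the grid. The observed entries carry independent $N(0,\sigma^2)$ errors, where $0<\sigma\le L^{-a}$ for some fixed $a>0$. We call the case $d=1$ a *chain*. The mask in [15, subsection 6.2.1] is the chain with $m=10$ and $L=9$, used there with $R=8$.

The observed tiles of the mode-2 unfolding are
$$Y_{gh}=B_gF_h^T+\sigma N_{gh},\qquad F_h=(A_h\otimes C)G_{[2]}^T ,$$
where $G_{[2]}$ is the mode-2 unfolding of the core and the $N_{gh}$ are independent standard Gaussian matrices. Each edge $e=\{g,h\}$ of the grid gives a fully observed submatrix of four tiles,
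$$Y^e=B^e(F^e)^T+\sigma N^e .$$
A superscript $e$ restricts to the two groups of $e$. A further subscript $g$ selects the rows of group $g$.

Algorithm 5.1 of [15] first computes the $R_3$ dominant left singular vectors $\hat C$ of the matrix of observed fibers. Let $\mathcal U_e$ be the dominant $R$-dimensional left singular subspace of $Y^e(I\otimes\hat C)$, and define the symmetric matrix $H$ by
$$y^THy=\sum_e\operatorname{dist}(y^e,\mathcal U_e)^2 .\tag{2.2}$$
In the notation of [15], $H=QQ^T$, and $H+PP^T$ is a multiple of the identity. Applied to these submatrices, Algorithms 4.1, 4.2 and 4.3 of [15] therefore all return eigenvectors for the $R$ smallest eigenvalues of $H$. Let $\hat P$ be the orthogonal projector onto their span, and $P_B$ the one onto $\operatorname{range}(B)$.

### 2.2. Perturbation of the local subspaces

Let $\mathcal U_e^\circ$ and $H^\circ$ be defined like $\mathcal U_e$ and $H$, with $C$ in place of $\hat C$. Put
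$$\Xi^e=N^eF^e\big((F^e)^TF^e\big)^{-1},\qquad \eta_e=1+\|N^e\|_F .$$

**Lemma 2.1.** *The following statements hold for large $L$.*

1. *If $\eta_e\le\eta$, then $\mathcal U^\circ_e$ has a basis $U^{\circ e}=B^e+\sigma\Xi^e+O(\sigma^2\eta_e^2)$.*
2. *Suppose also that $\Lambda B^e=B^e$ and $\|\Lambda-I\|\le\delta\le1$. Replacing $N^e$ by $\Lambda N^e$ changes this basis into $\Lambda U^{\circ e}+O(\delta\sigma^2\eta^2)$.*
3. *With high probability, $\max_e\eta_e\le\eta$, $\|\hat C\hat C^T-CC^T\|\le\sigma\eta L^{-d/2}$, and every $\mathcal U_e$ has a basis $U^e$ with*
$$U^e=U^{\circ e}+O(\sigma^2\eta^2L^{-d/2})=B^e+\sigma\Xi^e+O(\sigma^2\eta_e^2).$$

*Proof.* Let $E$ be a small matrix and $\Pi$ an orthogonal projector close to $CC^T$. Let $V(E,\Pi)$ be the basis of the dominant right singular subspace of $(B^e(F^e)^T+E)(I\otimes\Pi)$ that satisfies $(F^e)^TV=I$. By (2.1), the singular value gap is bounded below. Hence $V$ is uniformly Lipschitz near $(0,CC^T)$, where it equals $F^e((F^e)^TF^e)^{-1}$.

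Since $(I\otimes\Pi)V=V$, the dominant left singular subspace has the basis
$$B^e+E\,V(E,\Pi).$$
All the stated expansions follow from this formula and the Lipschitz bound.

The bound on $\max_e\eta_e$ is a Gaussian tail bound. The Gram matrix of the observed fibers is the sum of a matrix with the same range as $C$ and nonzero eigenvalues $\gtrsim L^d$, a multiple of $I$, and a centered matrix of mean square norm $O(\sigma^2L^d)$. Chebyshev's inequality and the Davis–Kahan theorem give the bound on $\hat C$. ∎

These bases are uniformly well conditioned, and each group lies on at most $2d$ edges. Consequently,
$$\text{changing all bases by }O(\rho)\text{ changes }(y^THy)^{1/2}\text{ by }O(\rho|y|).\tag{2.3}$$

Let $P_g^\perp$ project onto the orthogonal complement of $\operatorname{range}(B_g)$, and let $P^\perp$ apply these projectors groupwise. For an interior group $g$, let $e^-$ and $e^+$ be the edges that precede and follow $g$ in the first coordinate direction. Define
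$$\Omega_g=\Xi_g^{e^-}-\Xi_g^{e^+},\qquad D_g=P_g^\perp\Omega_g .\tag{2.4}$$
To first order, $\sigma D_g$ is the part of the disagreement between two submatrices that no change of basis removes.

The $\Omega_g$ are independent centered Gaussian matrices with bounded covariance, since $\Omega_g$ involves only tiles $N_{gh}$ in row group $g$. The off-diagonal tile of $e^-$ in that row group enters $\Xi_g^{e^-}$ but not $\Xi_g^{e^+}$. Its contribution, together with (2.1) and $m>R$, gives
$$\mathbb E\,D_g^TD_g\succeq 2c_0I\tag{2.5}$$
for a constant $c_0>0$.

## 3. Subspace estimation: failure by localization

We allow a correction of order $\sigma^2$, which may even depend on the unknown tensor.

**Theorem 3.1.** *In the setting of subsection 2.1, suppose that $\sigma L^{1-d/4}\to\infty$. Then*
$$\|\hat PP_B\|\to0\quad\text{in probability}.$$
*The same holds if $H$ is replaced by $H_Z=H+\sigma^2Z$, where $Z$ is deterministic and symmetric, $\|Z\|=O(1)$, and $Z_{gh}=0$ unless $g$ and $h$ are equal or neighbors.*

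Every tensor $\hat{\mathcal X}$ with mode-2 vectors in $\operatorname{range}(\hat P)$ satisfies
$$\|\hat{\mathcal X}-\mathcal X\|_F^2\ge(1-\|\hat PP_B\|^2)\|\mathcal X\|_F^2 .$$
The relative completion error is therefore at least $1-o(1)$ with high probability, however the core is computed.

*Proof.* Put $n=\lceil\sigma^{-4/(4-d)}\rceil$ and $M=\lfloor L/n\rfloor-1$. Then $M\to\infty$, $n\ge\sigma^{-1}\ge L^a$, and
$$n^{-2}\le\sigma^2n^{-d/2}\lesssim n^{-2}.\tag{3.1}$$
For $w\in\{1,\dots,M\}^d$, define a window and a cutoff on it by
$$J_w=\{g:\|g-nw\|_\infty<n\},\qquad \chi_w(g)=\prod_{i=1}^d\cos\frac{\pi(g_i-nw_i)}{2n},$$
with $\chi_w=0$ outside $J_w$. Then $\sum_w\chi_w^2=1$ on $[n,nM]^d$.

Let $\lambda_w$ be the minimum of $y^T(H^\circ+\sigma^2Z)y$ over unit vectors supported in $J_w$. It depends only on the noise of the edges that meet $J_w$. If $\|w-w'\|_\infty\ge3$, then $\lambda_w$ and $\lambda_{w'}$ are independent, and no edge joins the two windows.

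Fix a large $\omega$ and a small $\epsilon>0$. The implied constants below depend on neither, although how large $L$ must be may depend on both.

*Step 1: part of the residual is unavoidable.* Let $k=\lceil\eta^2\rceil$. Let $\mathcal A_w$ be the event that $\eta_e\le\eta$ on all edges meeting $J_w$, and that $\sum D_g^TD_g\succeq c_0kI$ on every run of $k$ consecutive groups of $J_w$ in the first direction. By (2.5), Bernstein's inequality and a union bound, $\mathbb P(\mathcal A_w)\to1$ uniformly in $w$.

Work on $\mathcal A_w$. For any $x\neq0$, the test vector $(\chi_w(g)B_gx)_g$ gives
$$\lambda_w\lesssim n^{-2}+\sigma^2\eta^2\lesssim\sigma^2\eta^2 .$$
Let $y$ be a minimizer, and decompose $y^e=U^{\circ e}u_e+r^e$ orthogonally. Then $|r|\lesssim\sigma\eta$ and $|u|\lesssim1$. We claim that
$$|P^\perp y|\lesssim\sigma\eta,\qquad |P^\perp r|\gtrsim\sigma.\tag{3.2}$$

For $g\in J_w$, write $u_g^\pm=u_{e^\pm}$ and $r_g^\pm=r_g^{e^\pm}$. Lemma 2.1 gives
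$$y_g=B_gu_g^\pm+\sigma\Xi_g^{e^\pm}u_g^\pm+r_g^\pm+O(\sigma^2\eta^2|u_g^\pm|).$$
This proves the first bound in (3.2), and also $|u^-|\gtrsim1$ and $|u^+-u^-|\lesssim\sigma\eta$. Subtracting the two identities and applying $P_g^\perp$ yields
$$|P^\perp(r^+-r^-)|\ge\sigma\,|(D_gu_g^-)_g|-O(\sigma^2\eta^2).$$

Cut each line of $J_w$ in the first direction into segments of length between $k$ and $2k$. Let $\bar u$ be constant on each segment and equal to the first value of $u^-$ there. Since $u_g^+$ is the next value of $u^-$ along the line, the Cauchy–Schwarz inequality gives $|u^--\bar u|\lesssim k\sigma\eta$.

On $\mathcal A_w$ we have $|(D_g\bar u_g)_g|^2\ge c_0|\bar u|^2/2$ and $\|D_g\|\lesssim\eta$. As $k\sigma\eta^2\to0$, it follows that $|(D_gu_g^-)_g|\gtrsim1$. This proves (3.2).

*Step 2: a small change of the noise lowers $\lambda_w$.* Set
$$\delta=\omega n^{-d/2},\qquad \Lambda=I-\delta P^\perp,\qquad N'_{gh}=\Lambda_gN_{gh}.$$
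Use $\Lambda y$ as a test vector for the noise $N'$. By part 2 of Lemma 2.1, its sum of squared distances is at most
$$\big(|\Lambda r|+O(\delta\sigma^2\eta^2)\big)^2\le|r|^2-\delta|P^\perp r|^2+O(\delta\sigma^3\eta^3).$$
By (3.2), the term $\sigma^2y^TZy$ changes by $O(\delta\sigma^3\eta)$, and $|\Lambda y|^2=1-O(\delta\sigma^2\eta^2)$. With (3.1) and (3.2), we obtain a constant $c_1>0$ such that, on $\mathcal A_w$,
$$\lambda_w(N')\le\lambda_w(N)-\Delta,\qquad \Delta=c_1\omega n^{-2}.$$

In suitable orthonormal coordinates, the relevant part of $N'$ arises by multiplying $O(n^d)$ independent standard Gaussians by $s=1-\delta$. For one coordinate, the likelihood ratio has second moment $(s^2(2-s^2))^{-1/2}\le(1-4\delta^2)^{-1/2}$. For all of them, the second moment is at most $e^{2c_2\omega^2}$ with a constant $c_2$. By the Cauchy–Schwarz inequality, uniformly in $w$ and $t$,
$$\mathbb P(\lambda_w\le t)-o(1)\le e^{c_2\omega^2}\,\mathbb P(\lambda_w\le t-\Delta)^{1/2}.\tag{3.3}$$

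*Step 3: most windows lie above the lowest eigenvalues.* Choose a quantile $t$ with
$$M^{-d}\sum_w\mathbb P(\lambda_w<t)\le\epsilon\le M^{-d}\sum_w\mathbb P(\lambda_w\le t).$$
Step 1 gives $t\lesssim\sigma^2\eta^2$. Call a window *high* if $\lambda_w\ge t$, and *low* if $\lambda_w\le t-\Delta$.

By (3.3) and Jensen's inequality, the expected number of low windows is at least $e^{-2c_2\omega^2}(\epsilon-o(1))^2M^d$. The variance of this number is $O(M^d)$. With high probability there are therefore $R$ low windows whose labels are at mutual distance at least three.

Suppose that one of $y^THy$ and $y^TH^\circ y$ is $O(\sigma^2\eta^2)$ for a unit vector $y$. By Lemma 2.1, (2.3) and (3.1), the two then differ by
$$O(\sigma^3\eta^3L^{-d/2})=o(n^{-2}).$$
Apply the min–max principle to the minimizers of the $R$ low windows. It shows that the $R$ smallest eigenvalues of $H_Z$ are at most $t-3\Delta/4$. The same comparison gives $y^TH_Zy\ge t-\Delta/4$ for every unit vector supported in a high window.

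*Step 4: localization.* Let $H_Zy=\lambda y$ with $|y|=1$, where $\lambda$ is one of these $R$ eigenvalues. The eigenvalue equation gives the IMS identity
$$(\chi_wy)^T(H_Z-\lambda I)(\chi_wy)=-\frac12\sum_{g,h}\big(\chi_w(g)-\chi_w(h)\big)^2\,y_g^T(H_Z)_{gh}\,y_h .$$
The right side is $\lesssim n^{-2}\sum_{\|g-nw\|_\infty\le n}|y_g|^2$. For a high window, the left side is at least $\Delta|\chi_wy|^2/2$. Summation gives
$$\sum_{w\text{ high}}|\chi_wy|^2\lesssim1/\omega .$$

Let $\mathcal S$ consist of the groups that lie outside $[n,nM]^d$ or in a window that is not high. The last bound shows that $\sum_{g\notin\mathcal S}|y_g|^2\lesssim1/\omega$. The expected size of $\mathcal S$ is $O(\epsilon L^d)$, so its size is at most $\sqrt\epsilon\,L^d$ with probability $1-O(\sqrt\epsilon)$.

By (2.1), every unit vector $b\in\operatorname{range}(B)$ has $|b_g|^2\lesssim L^{-d}$. Splitting the inner product over $\mathcal S$ and its complement gives
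$$|b^Ty|\lesssim\epsilon^{1/4}+\omega^{-1/2}.$$
Since $\epsilon$ and $\omega$ were arbitrary, the theorem follows. ∎

## 4. Subspace estimation: thresholds on a chain

From now on $d=1$, and the edge $\{\ell-1,\ell\}$ is denoted by $\ell$.

### 4.1. A sufficient condition

**Theorem 4.1.** *In the setting of subsection 2.1 with $d=1$, if $\sigma L\to0$, then $\|\hat P-P_B\|\lesssim\sigma L$ with high probability.*

*Proof.* For a unit vector $y$, decompose $y^\ell=B^\ell u_\ell+r^\ell$ orthogonally. Comparing the two expressions for each interior $y_g$ gives $\sum|u_{\ell+1}-u_\ell|^2\lesssim|r|^2$. Hence $\max_g|y_g-B_gu_1|\lesssim\sqrt L\,|r|$, and so
$$\operatorname{dist}(y,\operatorname{range}B)\lesssim L|r|,\qquad \max_g|y_g|\lesssim L^{-1/2}+\sqrt L\,|r| .$$
The projectors onto $\mathcal U_\ell$ and $\operatorname{range}(B^\ell)$ differ by $O(\sigma\eta_\ell)$, and $\sum\eta_\ell^2\lesssim L$ with high probability. Thus
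$$\big|(y^THy)^{1/2}-|r|\big|\lesssim\sigma+\sigma L|r| .$$
For $y\in\operatorname{range}(B)$ we have $r=0$, so the $R$ smallest eigenvalues of $H$ are $O(\sigma^2)$. For $y\in\operatorname{range}(\hat P)$, the same inequality now gives $|r|\lesssim\sigma$. ∎

### 4.2. The transition for orthonormal blocks

Call the tensor *balanced* if $A_g^TA_g=I$ and $B_g^TB_g=I$ for all $g$. After a rotation we may assume that
$$G_{[2]}G_{[2]}^T=\Sigma^2,\qquad \Sigma=\operatorname{diag}(s_1,\dots,s_R),\qquad s_1\ge\dots\ge s_R>0 .$$
The columns $b_r$ of $B/\sqrt{L+1}$ are then mode-2 singular vectors of $\mathcal X$, with singular values $(L+1)s_r$. We measure the recovery of $b_r$ by
$$p_r=|\hat Pb_r|^2\in[0,1].$$

Below, $\|f\|$ is the $L^2[0,1]$ norm of a function. For $f$ in the Sobolev space $H^1[0,1]$ and a bounded function $W$ with symmetric matrix values, put
$$\Psi(f,W)=f(1)^TW(1)f(1)-2\int_0^1f^TWf' .$$
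When $W(0)=0$, this is $\int f^T(dW)f$ after integration by parts. It satisfies
$$|\Psi(f,W)|\lesssim\|W\|_\infty\big(\|f\|^2+\|f\|\|f'\|\big).\tag{4.1}$$

Let $W_0$ be a standard Brownian motion. The scalar form $\|f'\|^2+\gamma\Psi(f,W_0)$ defines the white-noise Schrödinger operator $-d^2/dx^2+\gamma\dot W_0$ with Neumann conditions. By (4.1), its spectrum is discrete and bounded below.

The spectrum is also simple. For an eigenpair $(\mu,\varphi)$, the function $\psi=\varphi'-\gamma W_0\varphi$ satisfies $\psi'=-\gamma W_0\varphi'-\mu\varphi$ and $\psi(0)=0$. This linear system determines $\varphi$ from $\varphi(0)$. We denote the normalized eigenfunctions by $\varphi_1,\varphi_2,\dots$, in increasing order of eigenvalue.

**Theorem 4.2.** *In the setting of subsection 2.1, let $d=1$ and let the tensor be balanced. Limits to constants below are in probability.*

1. *Suppose $\sigma L\to\tau\in(0,\infty)$, and put*
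$$\alpha_{jk}=\pi^2j^2+\frac{(m-R)\tau^2}{2s_k^2},\qquad j=0,1,2,\dots,\quad 1\le k\le R .$$
*If at most $R$ pairs $(j,k)$ satisfy $\alpha_{jk}\le\alpha_{0r}$, then $p_r\to1$. If at least $R$ pairs satisfy $\alpha_{jk}<\alpha_{0r}$, then $p_r\to0$.*
2. *Suppose $\sigma L\to\infty$ and $\sigma L^{3/4}\to0$. Then $p_r\to1$ if $s_r=s_1$, and $p_r\to0$ otherwise.*
3. *Suppose $\sigma^2L^{3/2}\to\beta\in(0,\infty)$, and either $R=1$ or $s_1>s_2$. Then $p_r\to0$ for $r\ge2$, and $p_1$ converges in distribution to*
$$\sum_{j=1}^R\Big(\int_0^1\varphi_j\Big)^2,\qquad\text{where }\gamma=\frac{\beta}{s_1^2}\sqrt{\frac{m-R}2}.$$

*Proof.* In all three cases $L^{-1}\lesssim\sigma\lesssim L^{-3/4}$. Hence
$$\sigma^3L^2\eta^4\to0 .\tag{4.2}$$
Put
$$\nu=\frac{m-R}{2s_1^2},\qquad S=\frac{m-R}2\Sigma^{-2}-\nu I\succeq0,\qquad q_L(y)=L\big(2y^THy-\sigma^2\nu|y|^2\big).$$

Since $F_h^TF_h=\Sigma^2$, the diagonal tile cancels in (2.4), leaving
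$$\Omega_g=\tfrac12\big(N_{g,g-1}F_{g-1}-N_{g,g+1}F_{g+1}\big)\Sigma^{-2}.$$
The rows of $\Omega_g$ are independent $N(0,\Sigma^{-2}/2)$ vectors. The family $\Gamma_g=B_g^T\Omega_g$ is therefore independent of the family $D_g$. Moreover,
$$D_g^TD_g=\nu I+S+\xi_g ,$$
where the $\xi_g$ are independent, identically distributed and centered. The $(1,1)$ entry of $\xi_g$ has variance $(m-R)/(2s_1^4)$.

*Step 1: reduction to the block coefficients.* Let $\tilde U^\ell=B^\ell+\sigma\Xi^\ell$. For $u=(u_1,\dots,u_L)$ and $1\le g\le L-1$, put
$$\mathcal E(y,u)=\sum_\ell|y^\ell-\tilde U^\ell u_\ell|^2,\qquad z_g=\tilde U_g^{g+1}u_{g+1}-\tilde U_g^gu_g .$$
Sums over $g$ run from $1$ to $L-1$ unless stated otherwise. Let $y(u)_g$ be the average of $\tilde U_g^\ell u_\ell$ over the edges $\ell$ containing $g$. The parallelogram law gives $2\mathcal E(y,u)\ge|z|^2$, with equality for $y=y(u)$.

Call $(y,u)$ *admissible* if $|y|^2+|u|^2=O(L)$ and $\mathcal E(y,u)=O(\sigma^2\eta^2L)$. For such a pair, (2.3) gives
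$$y^THy=\min_v\mathcal E(y,v)+O(\sigma^3\eta^3L).$$
With $u_0=u_1$, admissibility also implies
$$\sum_{g=0}^L|y_g-B_gu_g|^2+\sum_g|u_{g+1}-u_g|^2=O(\sigma^2\eta^2L).\tag{4.3}$$
It follows that $\max_g|u_g|^2=O(\sigma\eta L)$ and $|y|^2=\sum_g|u_g|^2+O(\sigma\eta L)$. Finally,
$$z_g=B_g(u_{g+1}-u_g-\sigma\Gamma_gu_g)-\sigma D_gu_g+\sigma\Xi_g^{g+1}(u_{g+1}-u_g).$$
The first two terms are orthogonal. The sequence of last terms has norm $O(\sigma^2\eta^2\sqrt L)$.

Define
$$\mathcal J(u)=L\sum_g|u_{g+1}-u_g-\sigma\Gamma_gu_g|^2+\sigma^2L\sum_gu_g^T(S+\xi_g)u_g .$$
By (4.2), the preceding estimates give, for admissible pairs,
$$\begin{aligned}q_L(y)&\ge\mathcal J(u)-o(1)&&\text{if $u$ minimizes }\mathcal E(y,\cdot),\\ q_L(y)&\le\mathcal J(u)+o(1)&&\text{if }y=y(u).\end{aligned}\tag{4.4}$$

*Step 2: removal of the first-order noise.* Define
$$\Theta_1=0,\qquad \Theta_{g+1}=(1-\sigma)\Theta_g+\sigma\Gamma_g .$$
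The entries of $\Theta_g$ are centered Gaussians of variance $O(\sigma)$. Thus $\max_g\|\Theta_g\|\le\sqrt\sigma\,\eta$ with high probability.

Substitute $u_g=(I+\Theta_g)f_g$. Let $f$ be the piecewise linear function with $f(g/L)=f_g$, where $f_0=f_1$. Direct calculation gives
$$u_{g+1}-u_g-\sigma\Gamma_gu_g=(I+\Theta_{g+1})(f_{g+1}-f_g)-\sigma(I+\Gamma_g)\Theta_gf_g .$$
The sequence of last terms has norm $O(\sigma^{3/2}\eta^2\sqrt L)=o(L^{-1/2})$.

Put
$$W_L(x)=L^{-1/2}\sum_{g\le\min(Lx,\,L-1)}(I+\Theta_g)^T\xi_g(I+\Theta_g).$$
Summation by parts gives $\sum_gu_g^T\xi_gu_g=\sqrt L\,\Psi(f,W_L)$ exactly. Using (4.2) once more, we find
$$\begin{aligned}\mathcal J(u)={}&\big((1+o(1))\|f'\|+o(1)\big)^2+\Big(\sigma L\Big(\frac1L\sum_gf_g^TSf_g\Big)^{1/2}+o(1)\Big)^2\\&+\sigma^2L^{3/2}\,\Psi(f,W_L).\end{aligned}\tag{4.5}$$

Conditionally on the $\Gamma_g$, the matrices $(I+\Theta_g)^T\xi_g(I+\Theta_g)-\xi_g$ are independent and centered. Their unconditional mean square norm is $O(\sigma)$. By Doob's inequality, omitting $\Theta$ changes $W_L$ uniformly by $O_P(\sqrt\sigma)$. By Donsker's theorem, $W_L$ therefore converges in law to a symmetric matrix Brownian motion $W$ with the covariance of $\xi_1$.

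Apply Skorokhod's representation theorem to $W_L$ together with the indicator of the high-probability events above, and draw the noise conditionally on this pair. We may then assume that, almost surely, $W_L\to W$ uniformly and these events hold for all large $L$. Fix such a realization.

*Step 3: convergence of the eigenvectors.* In case 1, define
$$q(f)=\|f'\|^2+\tau^2\int_0^1f^TSf\qquad\text{on }H^1([0,1];\mathbb R^R).$$
In cases 2 and 3, with $\beta=0$ in case 2, define
$$q(f)=\|f'\|^2+\beta\,\Psi(f,W)\qquad\text{on }H^1([0,1];\ker S).$$
Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $q$, and $\lambda_1\le\lambda_2\le\cdots$ those of $H$.

For a smooth $f$ in the domain of $q$, take $u_g=(I+\Theta_g)f(g/L)$ and $y=y(u)$. This pair depends linearly on $f$, and it is admissible because $|u_{g+1}-u_g|\lesssim\sigma\eta$. By (4.3)–(4.5),
$$|y|^2/L\to\|f\|^2,\qquad q_L(y)\le q(f)+o(1),$$
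uniformly on bounded subsets of any finite-dimensional space of such functions. Smooth functions are dense in the domain. The min–max principle thus gives
$$\limsup L^2(2\lambda_r-\sigma^2\nu)\le\mu_r .\tag{4.6}$$

Let $y^{(1)},\dots,y^{(R)}$ be the eigenvectors returned by the algorithm, scaled to squared norm $L$. By (4.6), they are admissible together with their minimizing coefficients $u^{(r)}$. By (4.4), $\mathcal J(u^{(r)})\le\mu_r+o(1)$. Equations (4.1) and (4.5) then bound the associated piecewise linear functions in $H^1$.

Every subsequence therefore has a further subsequence along which these functions converge uniformly, and weakly in $H^1$, to limits $f^{(1)},\dots,f^{(R)}$. The limits are orthonormal by (4.3). If $\sigma L\to\infty$, the middle term of (4.5) forces their values into $\ker S$. The term $\Psi$ converges, and $\|f'\|$ is weakly lower semicontinuous. Hence $q(f^{(r)})\le\mu_r$. By induction on $r$ and the variational principle, $f^{(r)}$ is an eigenfunction for $\mu_r$.

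Let $v_k$ be the $k$th unit vector of $\mathbb R^R$. By (4.3), along the subsequence,
$$p_k\to\sum_{r=1}^R\Big(\int_0^1v_k^Tf^{(r)}\Big)^2 .$$
This is the squared norm of the projection of the constant function $v_k$ onto $R$ lowest eigenfunctions of $q$.

In case 1, an eigenbasis is given by $\cos(\pi jx)v_k$, with eigenvalues $\alpha_{jk}-\alpha_{01}$. In case 2, the lowest eigenspace consists of the constants in $\ker S$ and has dimension at most $R$. In case 3, $\ker S$ is spanned by $v_1$, and $\beta W_{11}$ has the law of $\gamma W_0$. These facts give the stated limits, none of which depends on the subsequence. ∎

**Corollary 4.3.** *In case 1 of Theorem 4.2, suppose that $R\geq 2$ and $s_1>\dots>s_R$. For $r\ge2$, let $\tau_r$ be the $(R-r+1)$th smallest, with multiplicity, of the numbers*
$$\pi j\sqrt{\frac{2}{(m-R)(s_r^{-2}-s_k^{-2})}},\qquad j\ge1,\quad k<r .$$
*Then $p_r\to1$ if $\tau<\tau_r$, and $p_r\to0$ if $\tau>\tau_r$. In particular, the largest canonical angle tends to $0$ below, and to $\pi/2$ above, the threshold*
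$$\tau_R=\pi\sqrt{\frac{2}{(m-R)(s_R^{-2}-s_1^{-2})}} .\tag{4.7}$$

*Proof.* Exactly $r-1$ pairs with $j=0$ lie strictly below $\alpha_{0r}$, and one equals it. A pair with $j\ge1$ has $\alpha_{jk}\le\alpha_{0r}$ exactly when $k<r$ and its listed number is at most $\tau$. The same equivalence holds with strict inequalities. Now apply Theorem 4.2. The last claim follows because $p_1\to1$ and $\tau_R<\dots<\tau_2$. ∎

*Discussion.* At the threshold (4.7), the algorithm replaces the weakest singular vector by the strongest one multiplied by $\cos(\pi g/L)$. When $s_R\ll s_1$, the critical length is approximately $\pi\sqrt{2/(m-R)}\;s_R/\sigma$. Corollary 4.3 shows that the condition in Theorem 4.1 cannot be weakened to $\sigma L=O(1)$. If all $s_r$ are equal, Theorem 4.2 gives consistency for all $\sigma\ll L^{-3/4}$. The exponent in Theorem 3.1 is therefore sharp for $d=1$.

## 5. Completion of the tensor by sequential alignment

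It remains to show that the data contain the information that the least squares estimate loses.

### 5.1. Algorithm

On a chain, the equations behind [15, Corollary 3.5] can be solved one overlap at a time. This is a form of the sequential alignment in [3, 18].

**Algorithm 5.1.** Sequential completion on a chain.

1. Compute $\hat C$ and bases $U^\ell$ of the subspaces $\mathcal U_\ell$.
2. Set $\hat B_0=U_0^1$ and $\hat B_\ell=U_\ell^\ell(U_{\ell-1}^\ell)^\dagger\hat B_{\ell-1}$ for $\ell=1,\dots,L$.
3. Compute $\hat A$ in the same way from the mode-1 unfolding.
4. Fit the core to the observed fibers by linear least squares, and return the resulting tensor $\hat{\mathcal X}$.

### 5.2. Accuracy

**Theorem 5.1.** *In the setting of subsection 2.1 with $d=1$, if $\sigma\sqrt L\to0$, then Algorithm 5.1 satisfies*
$$\|\hat{\mathcal X}-\mathcal X\|_F/\|\mathcal X\|_F=O_P(\sigma\sqrt L).$$
*Conversely, for any $\sigma$ there is a tensor $\mathcal X'$ satisfying (2.1) with $2\kappa$ such that every estimator has relative error $\gtrsim\min(1,\sigma\sqrt L)$, with probability at least $1/4$, for one of $\mathcal X$ and $\mathcal X'$.*

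*Proof.* The range of $\hat B$ does not depend on the choice of bases, so we use those of Lemma 2.1. Then $\hat B_\ell=U_\ell^\ell T_\ell$, where $T_1=I$ and
$$T_{\ell+1}=(U_\ell^{\ell+1})^\dagger U_\ell^\ell T_\ell=(I+\sigma B_\ell^\dagger\Omega_\ell+E_\ell)T_\ell,\qquad \|E_\ell\|\lesssim\sigma^2(\eta_\ell^2+\eta_{\ell+1}^2).$$

Let $\tilde T_\ell$ solve the same recursion without $E_\ell$. It is a martingale, and
$$\mathbb E\|\tilde T_{\ell+1}\|_F^2\le(1+O(\sigma^2))\,\mathbb E\|\tilde T_\ell\|_F^2 .$$
Hence $\mathbb E\|\tilde T_L-I\|_F^2=O(\sigma^2L)$. Doob's inequality gives $\max_\ell\|\tilde T_\ell-I\|=O_P(\sigma\sqrt L)$. Furthermore,
$$\tilde T_{\ell+1}^{-1}T_{\ell+1}=\big(I+\tilde T_{\ell+1}^{-1}E_\ell\tilde T_\ell\big)\tilde T_\ell^{-1}T_\ell,\qquad \sum_\ell\|E_\ell\|=O_P(\sigma^2L).$$
Thus $\max_g\|\hat B_g-B_g\|=O_P(\sigma\sqrt L)$. The same holds for $\hat A$, since the argument does not need the overlap to exceed the rank. After a rotation, it also holds for $\hat C$.

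The diagonal tiles show that the least squares matrix in step 4 has smallest singular value $\gtrsim\sqrt L$ with high probability. The true core has residual $O_P(\sigma L)$, so the core error is $O_P(\sigma\sqrt L)$. Every tile of $\mathcal X$, observed or not, has norm of order one and is recovered with uniform error $O_P(\sigma\sqrt L)$. This proves the upper bound.

For the lower bound we use Le Cam's two-point method [12]. Put $\theta=c\min(1,\sigma\sqrt L)$ with a small constant $c>0$. Define $\mathcal X'$ by the factor blocks $e^{\theta h/L}A_h$ and $e^{-\theta g/L}B_g$. Tile $(g,h)$ is then multiplied by $e^{\theta(h-g)/L}$, so $\|\mathcal X'-\mathcal X\|_F\gtrsim\theta\|\mathcal X\|_F$.

The observed tiles have $|h-g|\le1$. The Kullback–Leibler divergence between the two laws of the data is therefore $O(\theta^2/(\sigma^2L))=O(c^2)$. For small $c$, their total variation distance is at most $1/2$. Every estimator then misses one of the two tensors by at least half their distance, with probability at least $1/4$. ∎

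*Discussion.* The upper bound also holds in the excluded case $m=R_1=R_2$. There, with high probability, each $\mathcal U_\ell$ is the graph of an invertible map. The null space of $H$ then has dimension $R$ and is spanned by the $\hat B$ of Algorithm 5.1. The algorithm of [15] thus attains the optimal rate when the overlap is minimal. One redundant row per overlap is enough for Theorem 3.1 to apply.

## 6. Conclusion

Under the assumptions of subsection 2.1, algebraic MLSVD completion on a chain of $L$ blocks breaks down at a noise level between $L^{-1}$ and $L^{-3/4}$, whereas the completion problem itself tolerates any level $o(L^{-1/2})$. Balanced tensors attain both ends of this range. At the first end, unequal singular values bias the estimate toward harmonics of the stronger components. At the second, fluctuations of the residuals localize it, and deterministic local bias correction does not help.

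The results are asymptotic and use the uniform bound (2.1). They do not directly cover Gaussian factor matrices, whose worst block degenerates as $L$ grows, or other choices of submatrices. For $d=2,3$ we have proved only the failure statement, and its sharpness remains open.
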